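# A Short Proof of Belief Polarization under Higher-Order Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murooka and Yamamoto (2023) study two Bayesian players who learn from a public signal, each unaware that the other interprets it differently. Their main theorem says that the players learn the state when neither is biased, while an arbitrarily small bias sends their beliefs to opposite ends of the state space almost surely. This paper gives a short, self-contained proof of the whole theorem, with an explicit range for the bias. A sign argument leaves three possible limits. The interior one is then excluded by comparing two independent copies of the learning process. No differential-equation approximation, attractor theory, or stable manifold is needed.

**JEL Codes:** C73, D83, D90

**Keywords:** model misspecification, learning, polarization, non-convergence, coupling

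## 1 Introduction

People who see the same data often assume that they draw the same conclusions from it. When they are wrong about this, they mispredict each other's actions and blame the resulting surprises on the state of the world. Murooka and Yamamoto (2023), henceforth MY, show that such errors can feed on themselves. In their environmental problem, correct learning gives way to complete polarization as soon as one player is slightly too optimistic. This is their main theorem (their Proposition 2).

MY's proof has three layers. They approximate the learning process by a four-dimensional differential equation, using Kushner and Yin (2003). They exclude its interior steady state by importing from Pemantle (1990) a function which measures the distance to the stable manifold, and by reworking his two escape lemmas for Gaussian noise. Finally, they describe the phase portrait region by region and apply an attractor theorem of Benaïm (1999) twice.

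This paper replaces these layers with two direct arguments. The first looks only at the signs of the players' forecast errors. Errors of opposite signs trap the beliefs in a quadrant and drive them to its corner. Errors of the same sign move both beliefs toward the interior steady state.

The second argument rules out that steady state. Instead of measuring the distance from the process to a curved manifold, we measure the gap between the process and an independent copy of it. Near the steady state this gap evolves almost linearly, so one quadratic form is enough to show that the copies separate with probability bounded away from zero. The argument works in any dimension, and also proves MY's general non-convergence theorem for continuously differentiable drifts.

Section 2 states the theorem and outlines the proof, and Section 3 discusses earlier work. The appendices contain the complete proofs. They rely on four textbook facts (see Williams, 1991):

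- The strong law of large numbers.
- A martingale bounded in $L^2$ converges almost surely.
- Kronecker's lemma: if $0<c_t\uparrow\infty$ and $\sum_t a_t/c_t$ converges, then $(a_1+\dots+a_t)/c_t\to0$.
- Lévy's zero-one law: if $(\mathcal G_t)$ is a filtration and $A\in\sigma(\bigcup_t\mathcal G_t)$, then $\Pr(A\mid\mathcal G_t)$ converges almost surely to the indicator of $A$.

## 2 Higher-Order Misspecification

### 2.1 Setup

The model is that of MY's Section 3.2. In each period $t=1,2,\dots$, players $i=1,2$ privately choose production levels $x_{i,t}\in[0,1]$. Both then observe the environmental quality
$$y_t=a-\theta^*(x_{1,t}+x_{2,t})+\varepsilon_t,$$
where the $\varepsilon_t$ are independent $N(0,1)$ shocks. The true state is $\theta^*=0.8$, and the common prior is uniform on $\Theta=[0.7,0.9]$. Players are myopic, and player $i$ earns $y_t+x_{i,t}-x_{i,t}^2/2$. Her opponent is denoted by $j$.

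Player $i$ takes it to be common knowledge that the intercept is $A_i$, where $A_1=a$ and $A_2\ge a$. Write $\delta_i=A_i-a$, and let $\mu_{i,t}$ be her belief at the start of period $t$. Whatever the opponent does, her optimal action is
$$x_{i,t}=1-\int\theta\,d\mu_{i,t}\in[0.1,0.3].\tag{1}$$
She thinks that the opponent shares her belief, and hence her action. So she applies Bayes' rule to the model $y_t=A_i-2x_{i,t}\theta+\varepsilon_t$.

### 2.2 Discontinuity of the Learning Outcome

Suppose that the players are certain of the states $q=(q_1,q_2)\in\Theta^2$. Then player $i$'s forecast of $y$ exceeds its true mean by
$$g_i(q)=\delta_i+0.8(2-q_1-q_2)-2q_i(1-q_i).\tag{2}$$
An *interior steady state* is a point $m^*$ in the interior of $\Theta^2$ at which both forecast errors vanish. Let $1_\theta$ denote the point mass at $\theta$. Convergence of beliefs means weak convergence.

**Proposition 1** (MY's main theorem).

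*(i) If $A_2=a$, then $(\mu_{1,t},\mu_{2,t})\to(1_{\theta^*},1_{\theta^*})$ almost surely.*

*(ii) If $a<A_2<a+0.03875$, there is a unique interior steady state, and the beliefs converge to it with probability zero. Almost surely, $(\mu_{1,t},\mu_{2,t})$ converges to $(1_{0.7},1_{0.9})$ or to $(1_{0.9},1_{0.7})$.*

MY state part (ii) for $A_2\in(a,\overline A_2)$, with $\overline A_2>a$ unspecified. The range above includes the value $A_2-a=0.03$ of their Figure 2.

### 2.3 Proof Sketch of Proposition 1

**Step 1: Difference Equations.** This step follows MY. The likelihood is Gaussian in $\theta$, so $\mu_{i,t+1}$ is the distribution $N(m_{i,t+1},1/(t\xi_{i,t+1}))$ conditioned on $\Theta$, where
$$\xi_{i,t+1}=\frac1t\sum_{\tau\le t}4x_{i,\tau}^2,\qquad m_{i,t+1}=\frac1{t\xi_{i,t+1}}\sum_{\tau\le t}2x_{i,\tau}(A_i-y_\tau).\tag{3}$$
Put $\beta_{i,t}=2x_{i,t}/\xi_{i,t+1}$. Taking differences in (3) gives, for $t\ge2$,
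$$m_{i,t+1}-m_{i,t}=\frac{\beta_{i,t}}t\Big(\delta_i+0.8(x_{1,t}+x_{2,t})-2x_{i,t}m_{i,t}-\varepsilon_t\Big),\tag{4}$$
$$\xi_{i,t+1}-\xi_{i,t}=\frac1t\big(4x_{i,t}^2-\xi_{i,t}\big).\tag{5}$$
By (1), $\xi_{i,t}\in[0.04,0.36]$ and $\beta_{i,t}\in[1/2,15]$. Both $x_{i,t}$ and $\beta_{i,t}$ are functions of $(t,m_{i,t},\xi_{i,t})$, so they are determined before $\varepsilon_t$ is drawn.

**Step 2: Three Possible Limits.** The noise terms in (4) form a convergent series. After subtracting its tail, we can argue path by path. If $g_1g_2<0$ at some limit point of the beliefs, they polarize. Otherwise, the distance to $m^*$ falls to zero.

**Step 3: Non-Convergence to the Interior Steady State.** Start two independent copies of the process from the same point at a late date. Because $m_1^*\ne m_2^*$, their shocks open a gap in an unstable direction. Hence the chance that both stay near the steady state is bounded away from one, uniformly in the starting point and date. The same is then true of a single copy, and Lévy's law turns this bound into probability zero.

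## 3 Related Literature and Concluding Remarks

The model and the theorem are due to MY. So are the recursions (4) and (5), a counterpart of Lemma 1 below, and the observation that the bias matters because it stops the noise vector from being an eigenvector of the Jacobian. Murooka and Yamamoto (2025) return to the same phenomenon. We have seen only the abstract of that paper, and all comparisons here refer to the 2023 text.

Non-convergence to unstable points is studied by Pemantle (1990), Benaïm (1999), and Raimond and Tarrès (2023), among others. The last of these papers allows much more general noise and step sizes than ours, and assumes a Hölder continuous Jacobian at saddle points. Qiu, Ma, Milzarek, and Zhang (2026) treat continuously differentiable drifts. They assume that the initial point has a density, and construct a Lipschitz graph containing the trapped points. Our argument constructs no manifold or graph.

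Several of our tools have precedents. Jin, Ge, Netrapalli, Kakade, and Jordan (2017) analyze perturbed gradient descent by showing that two suitably displaced trajectories cannot both remain near a saddle. Indefinite quadratic forms go back to Lyapunov's work on instability, and Lewowicz (1980) applies such functions to pairs of orbits. The passage from a uniform escape probability to probability zero is Pemantle's. Subtracting the tail of the noise is standard in stochastic approximation, as are invariant quadrants in competitive systems (Smith, 1995).

What this paper adds is the estimate for independent copies in Appendix B.2, and the sign argument which replaces the phase portrait. The latter uses the two-player structure. The former does not, and may be of use in other models of misspecified learning.

# Appendices

## A Non-Convergence Theorem

Let $(v_t)_{t\ge t_0}$ be a process in $\mathbb R^n$ with
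$$v_{t+1}-v_t=\frac1t\big(F_t(v_t)+b_t(v_t)\varepsilon_t\big).\tag{6}$$
Here $F_t$ and $b_t$ are deterministic measurable maps into $\mathbb R^n$, and the $\varepsilon_t$, $t\ge t_0$, are $N(0,1)$ variables independent of each other and of $v_{t_0}$. For a square matrix $J$, let $H(J)$ be the real invariant subspace formed by the generalized eigenspaces whose eigenvalues have nonpositive real part.

**Proposition 2.** *Let $F$ be continuously differentiable near $p$, with Jacobian $J$ at $p$. Suppose there are $K>0$ and a neighborhood of $p$ on which, for all large $t$,*
$$|F_t(v)-F(v)|\le\frac Kt,\qquad |b_t(v)|\le K,\qquad \operatorname{dist}\big(b_t(v),H(J)\big)\ge\frac1K.\tag{7}$$
*Then $\Pr(v_t\to p)=0$.*

The last condition in (7) says that $J$ has an unstable direction which the noise reaches. The proof is in Appendix B.2.

**Remark** (not used in the proofs). The hypotheses of MY's Proposition 14 imply (7), so we recover that result when $F$ is continuously differentiable near $p$, as it is in the environmental problem. MY's statement asks only for a Lipschitz $F$ with a Jacobian at $p$, but some further smoothness is needed.

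To see this, let $\chi(u,r)$ be the point of $[-r^2,r^2]\cap[-1,1]$ nearest to $u$, and let $F_t=F(u,r)=(u-2\chi(u,r),-r/8)$. This map is Lipschitz and has Jacobian $\operatorname{diag}(1,-1/8)$ at the origin. Take $b_t=(\sigma,0)$ and $v_1=(0,1)$. Then $r_t$ is of order $t^{-1/8}$, and $u_{t+1}=\sigma(\varepsilon_1+\dots+\varepsilon_t)/t$ for as long as $|u_t|\le r_t^2$. Since $\varepsilon_1+\dots+\varepsilon_t=o(t^{3/4})$ almost surely, for small $\sigma>0$ this inequality holds forever with positive probability. On that event, $v_t\to0$.

## B Proofs

### B.1 Proof of Proposition 1

Let $\pi(m)$ be the point of $\Theta$ nearest to $m$. For vectors, $\pi$ acts on each coordinate. We begin with three elementary lemmas.

**Lemma 1.** *Let $\nu$ be $N(m,1/P)$ conditioned on $\Theta$. As $P\to\infty$,*

*(i) $\int|\theta-\pi(m)|\,d\nu\to0$, uniformly for $m$ in a bounded set;*

*(ii) $\int\theta\,d\nu=m+O(1/P)$, uniformly for $m$ in a compact subset of $(0.7,0.9)$.*

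*Proof.* Write $\pi=\pi(m)$. The density of $\nu$ is proportional to $e^{-Pk(\theta)/2}$, where $k(\theta)=(\theta-\pi)^2+2(\theta-\pi)(\pi-m)$. For $\theta\in\Theta$ and bounded $m$, we have $(\theta-\pi)^2\le k(\theta)\le C|\theta-\pi|$. Integrating over an interval of length $1/P$ next to $\pi$ shows that the normalizing constant is at least of order $1/P$. So for each $r>0$,
$$\nu(|\theta-\pi|>r)=O(Pe^{-Pr^2/2}).$$
This gives (i). It also gives (ii), because $\nu$ is symmetric about $m$ on any interval $[m-r,m+r]\subset\Theta$. *Q.E.D.*

**Lemma 2.** *Let $0<\delta_2<0.03875$.*

*(i) On $\Theta^2$, $g_i$ is nondecreasing in $q_i$ and decreasing in $q_j$.*

*(ii) There is an interior steady state with $0.8<m_2^*<m_1^*<0.9$.*

*(iii) If $q\in\Theta^2\setminus\{m^*\}$ and $g_1(q)g_2(q)\ge0$, then $(q_i-m_i^*)g_i(q)\le0$ for both $i$, strictly for at least one. In particular, the interior steady state is unique.*

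*Proof.* Let $u_i=q_i-0.8\in[-0.1,0.1]$ and $\phi(u)=(u+5u^2)/2$. Then (2) reads
$$g_i=\delta_i+0.8(\phi(u_i)-u_j),$$
which gives (i).

The steady-state equations are $u_2=\phi(u_1)$ and $\delta_2=0.8\,(u_1-\phi(\phi(u_1)))$. The last expression equals $0$ at $u_1=0$ and $0.03875$ at $u_1=0.1$. So there is a solution with $u_1^*\in(0,0.1)$, and then $0<u_2^*=\phi(u_1^*)<u_1^*$. This gives (ii).

For (iii), put $d=q-m^*$. Subtracting $g_i(m^*)=0$ yields $g_i=0.8(\alpha_id_i-d_j)$, where $\alpha_i=\frac12+\frac52(u_i+u_i^*)\in(0,1)$. Hence
$$0.8(1-\alpha_1\alpha_2)\,d_i=-(\alpha_jg_i+g_j).$$
Since $d\neq0$, some $g_i$ is nonzero. Multiplying by $g_i$ shows that $d_ig_i$ has the sign of $-(\alpha_jg_i^2+g_1g_2)$, and (iii) follows. *Q.E.D.*

**Lemma 3.** *Let $(s_t)$ be a real sequence with $s_{t+1}-s_t\to0$, and let $\kappa>0$. If $s_{t+1}\le s_t-\kappa/t$ for all large $t$ with $s_t\ge r$, then $\limsup s_t\le r$.*

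*Proof.* As $\sum1/t=\infty$, we have $s_t<r$ infinitely often. Each later excursion into $[r,\infty)$ starts at $r+o(1)$ and then decreases. *Q.E.D.*

Now we prove part (i) of the proposition. If $A_2=a$, the players have the same belief and action in every period, by induction. So (3) gives
$$m_{i,t+1}-\theta^*=-\frac1{t\xi_{i,t+1}}\sum_{\tau\le t}2x_{i,\tau}\varepsilon_\tau.$$
The series $\sum_\tau x_{i,\tau}\varepsilon_\tau/\tau$ converges almost surely, as its partial sums form a martingale bounded in $L^2$. By Kronecker's lemma, $m_{i,t}\to\theta^*$. Lemma 1(i) then yields $\mu_{i,t}\to1_{\theta^*}$.

For part (ii), Lemma 1(i) reduces the claim to the two parts below.

**Part 1: Almost surely, $(m_t)$ is bounded, and either $m_t\to m^*$ or $\pi(m_t)$ converges to $(0.7,0.9)$ or $(0.9,0.7)$.**

By (3), $|m_{i,t+1}|\le C(1+\frac1t\sum_{\tau\le t}|\varepsilon_\tau|)$, so the strong law makes $(m_t)$ bounded almost surely. Also, $\sum_\tau\beta_{i,\tau}\varepsilon_\tau/\tau$ converges almost surely, again by martingale convergence. Fix a path with both properties, and set
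$$z_{i,t}=m_{i,t}-\sum_{\tau\ge t}\frac{\beta_{i,\tau}\varepsilon_\tau}\tau.$$
Then $z_t-m_t\to0$, and Lemma 1(i) gives $x_{i,t}=1-\pi(z_{i,t})+o(1)$. So (4) becomes
$$z_{i,t+1}-z_{i,t}=\frac{\beta_{i,t}}t\big(G_i(z_t)+o(1)\big),\tag{8}$$
where $G_i$ is the continuous function
$$G_i(z)=g_i(\pi(z))-2\big(1-\pi(z_i)\big)\big(z_i-\pi(z_i)\big).\tag{9}$$
In particular, $z_{t+1}-z_t=O(1/t)$. There are two cases.

*Case 1: Some limit point $\bar z$ of $(z_t)$ has $g_i(\pi(\bar z))>0>g_j(\pi(\bar z))$ for some $i$.*

Put $c_i=\min\{\bar z_i,0.9\}-\eta$ and $c_j=\max\{\bar z_j,0.7\}+\eta$, with $\eta>0$ so small that $g_i(\pi(c))>0>g_j(\pi(c))$. The quadrant
$$R=\{z: z_i\ge c_i,\ z_j\le c_j\}$$
contains $\bar z$ in its interior, so $z_t\in R$ infinitely often. By Lemma 2(i) and (9), for $z\in R$ we have $G_i(z)\ge g_i(\pi(c))$ if $z_i\le0.9$, and $G_j(z)\le g_j(\pi(c))$ if $z_j\ge0.7$. So by (8) there is $\kappa>0$ such that, for all large $t$ with $z_t\in R$,
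$$z_{i,t}\le0.9\ \Rightarrow\ z_{i,t+1}\ge z_{i,t}+\frac\kappa t,\qquad z_{j,t}\ge0.7\ \Rightarrow\ z_{j,t+1}\le z_{j,t}-\frac\kappa t.$$
Since $c_i<0.9$, $c_j>0.7$, and the steps tend to zero, the sequence cannot leave $R$ at a late date. Thus it eventually stays in $R$. Lemma 3, applied to $-z_{i,t}$ and to $z_{j,t}$, gives $\liminf z_{i,t}\ge0.9$ and $\limsup z_{j,t}\le0.7$. Hence $\pi(m_{i,t})\to0.9$ and $\pi(m_{j,t})\to0.7$.

*Case 2: Every limit point $\bar z$ has $g_1(\pi(\bar z))g_2(\pi(\bar z))\ge0$.*

Let $\bar z\ne m^*$ be a limit point. Since $m^*$ is interior, $\bar z_i-m_i^*$ has the same sign as $\pi(\bar z_i)-m_i^*$, and $(\bar z_i-m_i^*)(\bar z_i-\pi(\bar z_i))\ge0$. So Lemma 2(iii) and (9) give $(\bar z_i-m_i^*)G_i(\bar z)\le0$ for both $i$, strictly for at least one.

Put $s_t=|z_t-m^*|^2$. By (8),
$$t(s_{t+1}-s_t)=2\sum_i\beta_{i,t}(z_{i,t}-m_i^*)G_i(z_t)+o(1).$$
Fix $r>0$. Along any subsequence on which $s_t\ge r$ and $(z_t,\beta_t)$ converges, the right-hand side has a negative limit. By compactness, it is therefore at most some $-\kappa<0$ for all large $t$ with $s_t\ge r$. Lemma 3 gives $\limsup s_t\le r$. As $r$ is arbitrary, $m_t\to m^*$.

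**Part 2: $\Pr(m_t\to m^*)=0$.**

Let $v_t=(m_t,\xi_t)$ and $p=(m^*,\xi^*)$, where $\xi_i^*=4(1-m_i^*)^2$. If $m_t\to m^*$, then $x_{i,t}\to1-m_i^*$ by Lemma 1, and so $v_t\to p$ by (3). It thus suffices to check the hypotheses of Proposition 2.

Equations (4) and (5) have the form (6), with $b_t=-(\beta_{1,t},\beta_{2,t},0,0)$. Uniformly for $v_t=(m,\xi)$ near $p$, Lemma 1(ii) and (5) give
$$x_{i,t}=1-m_i+O(1/t),\qquad \beta_{i,t}=\frac{2(1-m_i)}{\xi_i}+O(1/t).$$
So the first two conditions in (7) hold for the smooth map $F$ whose $m_i$- and $\xi_i$-components are
$$\frac{2(1-m_i)}{\xi_i}\,g_i(m)\qquad\text{and}\qquad4(1-m_i)^2-\xi_i.$$
Moreover, $b_t(v)\to-(\beta_1,\beta_2,0,0)$ as $t\to\infty$ and $v\to p$, where $\beta_i=1/(2(1-m_i^*))$. By Lemma 2(ii), $\beta_1>\beta_2>2.5$. It remains to show that $(\beta_1,\beta_2,0,0)\notin H(J)$.

Since $g_i(m^*)=0$ and $\partial g_i/\partial q_i=1.2-4(1-q_i)$, the Jacobian at $p$ is
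$$J=\begin{pmatrix}J'&0\\ *&-I\end{pmatrix},\qquad J'=\begin{pmatrix}1.2\beta_1-2&-0.8\beta_1\\-0.8\beta_2&1.2\beta_2-2\end{pmatrix}.$$
The projection $\Pi$ on the first two coordinates satisfies $\Pi J=J'\Pi$, so it maps $H(J)$ into $H(J')$. The trace of $J'$ is positive, so $H(J')$ has dimension at most one, and its nonzero elements are eigenvectors. But $\beta=(\beta_1,\beta_2)$ is not an eigenvector: the two ratios
$$\frac{(J'\beta)_i}{\beta_i}=1.2\beta_i-2-0.8\beta_j$$
differ by $2(\beta_1-\beta_2)\ne0$. So (7) holds, and Proposition 2 applies. *Q.E.D.*

### B.2 Proof of Proposition 2

**Step 1: A quadratic form.** Choose $\gamma\in(0,1/2]$ smaller than every positive real part of an eigenvalue of $J$, and put $M=J-\gamma I$. Write $w=w^++w^-$, with $w^-\in H(J)$ and $w^+$ in the complementary invariant subspace. Both $e^{-sM}w^+$ and $e^{sM}w^-$ decay exponentially as $s\to\infty$. So for $\Lambda\ge1$ we can define
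$$V(w)=\Lambda\int_0^\infty|e^{-sM}w^+|^2ds-\int_0^\infty|e^{sM}w^-|^2ds.$$
Let $B$ be the symmetric bilinear form with $B(w,w)=V(w)$. Differentiating $V(e^{rM}w)$ at $r=0$ gives
$$2B(w,Mw)=\Lambda|w^+|^2+|w^-|^2\ge\tfrac12|w|^2.\tag{10}$$
By (7), the vectors $b=b_t(v)$ are bounded and satisfy $|b^+|\ge1/K$. So we can fix $\Lambda$ such that, for all large $t$ and all $v$ near $p$,
$$V(b_t(v))\ge1.\tag{11}$$

**Step 2: One period.** Take points $v,v'$ near $p$, and move each by one step of (6), using independent shocks $\varepsilon,\varepsilon'$. The gap $w=v-v'$ becomes $\tilde w=w+(D+N)/t$, where
$$D=F_t(v)-F_t(v'),\qquad N=b_t(v)\varepsilon-b_t(v')\varepsilon'.$$
Put $h=|w|^2+1/t$ and
$$Y=tV(\tilde w)-(t+2\gamma)V(w)=2B(w,D-\gamma w)+2B(w,N)+\frac{V(D+N)}t.$$
Its mean is
$$E[Y]=2B(w,Mw)+\frac{V(b_t(v))+V(b_t(v'))}t+\Big[2B(w,D-Jw)+\frac{V(D)}t\Big].$$
By (10) and (11), the first two terms add up to at least $h/2$. As $v,v'\to p$ and $t\to\infty$, continuous differentiability and (7) give $D-Jw=o(|w|)+O(1/t)$, while $w$ and $D$ tend to zero. So the bracket is $o(h)$.

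We can therefore fix a ball $U$ around $p$ and a date $T_0$ such that, for all $v,v'\in U$ and $t\ge T_0$,
$$h\le1,\qquad E[Y]\ge h/4,\qquad |Y-E[Y]|\le\sqrt h\,Z.$$
Here $Z=C(1+\varepsilon^2+\varepsilon'^2)$ for a constant $C$. The last bound holds because $D$ and $b_t$ are bounded, and both $|w|$ and $1/t$ are at most $\sqrt h$.

The expectation $E[Z^2e^{sZ}]$ is finite for small $s>0$, so there is $s_0>0$ with $s_0E[Z^2e^{s_0Z}]\le1/8$. Apply $e^x\le1+x+x^2e^{|x|}$ to $x=-s(Y-E[Y])$. For $0<s\le s_0$, this gives
$$E[e^{-sY}]\le e^{-sh/4}\big(1+s^2hE[Z^2e^{sZ}]\big)\le e^{-sh/8}\le e^{-s/(8t)}.\tag{12}$$

**Step 3: Two independent copies.** Fix $T\ge T_0$. Start two independent solutions of (6) from the same point of $U$ at date $T$. Let $w_t$ be their gap, so that $w_T=0$. Let $S_k$ be the event that both lie in $U$ at all dates $T,\dots,k$. Define weights by
$$\rho_T=s_0T,\qquad\rho_{t+1}=\frac t{t+2\gamma}\,\rho_t.$$
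They decrease to zero. Since $2\gamma\le1$, the product $t\rho_t$ is nondecreasing, and so $\rho_{2T}\ge s_0T/2$.

The increment $\rho_{t+1}V(w_{t+1})-\rho_tV(w_t)$ equals $sY$, with $Y$ as in Step 2 and $s=\rho_{t+1}/t\le s_0$. Apply (12) one period at a time, conditionally on the past. For $k\ge2T$, we obtain
$$E\big[e^{-\rho_kV(w_k)};\,S_k\big]\le\exp\Big(-\sum_{t=T}^{k-1}\frac{\rho_{t+1}}{8t^2}\Big)\le\exp\Big(-\frac{T\rho_{2T}}{8(2T)^2}\Big)\le e^{-s_0/64}.$$
On $S_k$, $|V(w_k)|$ is bounded by a constant, and $\rho_k\to0$. Letting $k\to\infty$ therefore gives $\Pr(\bigcap_kS_k)\le e^{-s_0/64}$. By independence, a single solution stays in $U$ forever with probability at most $e^{-s_0/128}$. This bound depends on neither the starting point nor the date $T\ge T_0$.

**Step 4: Conclusion.** Let $\Gamma_T$ be the event that the original process lies in $U$ at all dates $t\ge T$. For $k\ge T\ge T_0$, the Markov property and Step 3 give
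$$\Pr(\Gamma_T\mid v_{t_0},\dots,v_k)\le\Pr(\Gamma_k\mid v_{t_0},\dots,v_k)\le e^{-s_0/128}<1.$$
By Lévy's zero-one law, the left-hand side tends to one almost surely on $\Gamma_T$. Hence $\Pr(\Gamma_T)=0$ for every $T\ge T_0$. Since $\{v_t\to p\}\subseteq\bigcup_{T\ge T_0}\Gamma_T$, the result follows. *Q.E.D.*
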